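# ON THE RECOMBINATION OF MARGINAL SAMPLES IN STOCHASTIC PROGRAMMING: THE CASE OF STRONGLY CONVEX OBJECTIVES

Claude

*Autonomous unpublished manuscript*

If the $l$ components of a random element are independent and each is observed $N$ times independently, the observations can be combined into scenarios in many ways. We determine how this choice affects the true cost of the resulting decision. The objective is $L$-Lipschitz and $\rho$-strongly convex in the decision. The feasible set is compact and convex, and is fixed or estimated from separate data.

The worst-case expected excess cost, taken over all decision dimensions, has order $L^2/(\rho N)$ for one random shuffle of the observations. It has the same order, independently of $l$, for the full product of the empirical marginals. For $r\ge2$ pooled shuffles it is larger by a factor of exact order $1+\sqrt{\min(l,N)/r}$. A corresponding bound for independent sampling from the empirical marginals is sharp except in a sparse regime, where a square root of a logarithm remains.

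## 1. INTRODUCTION

Independent inputs of a stochastic program are often observed separately. Their joint distribution is then assembled from one-dimensional estimates. Products of empirical marginals have been studied in stochastic programming, simulation and learning theory (see [6, 7, 9, 10]).

Let $\xi=(\xi_1,\dots,\xi_l)$ be a random vector with distribution function $F$ and marginals $F_i$. Let $X\subset\mathbb R^n$ and $\alpha_i\in(0,1)$, and let $g(x,z)$, $f_i(x)$ be continuous functions on $\mathbb R^n\times\mathbb R^l$ and $\mathbb R^n$. The problem with individual probability constraints reads:

Find
$$\inf\{\mathsf E_Fg(x,\xi)\mid x\in X,\ P\{f_i(x)\le\xi_i\}\ge\alpha_i,\ i=1,\dots,l\}.\tag{1}$$

Kaňková [9] reduced the stability of (1) to the marginals in several cases. One of them has independent components and a Lipschitz, strongly convex objective. She estimates each $F_i$ from its own sample of size $N_i$ and considers a joint distribution with the estimated marginals. Her stability theorem for this case uses their product. The product has up to $\prod_iN_i$ atoms, so a computation will usually retain only some of them.

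We ask **which joint distribution should be built from the marginal samples, and how many scenarios it needs**. A choice is judged by the true cost of the decision it produces.

Suppose that all $N_i$ equal $N$. Arrange the observations in an $N\times l$ table and permute every column at random. The rows then form $N$ scenarios, which we call a shuffle. Pooling $r$ shuffles preserves the empirical marginals, and the pooled distribution tends to their product as $r\to\infty$. Under the assumptions of Section 3, the worst-case expected excess cost, in units of $L^2/\rho$, is as follows up to absolute constants.

| Scenarios | Excess cost |
|---|---|
| one shuffle | $1/N$ |
| $r\ge2$ shuffles | $\big(1+\sqrt{\min(l,N)/r}\big)/N$ |
| full product | $1/N$ |

The first line is classical [14]. The other two appear to be new. For $l\ge N$, adding a second shuffle changes the worst-case order from $1/N$ to $1/\sqrt N$, and the order $1/N$ returns only with about $N^2$ scenarios.

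## 2. PROBLEM ANALYSIS

The feasible set of (1) depends only on the marginals. The way they are joined therefore affects only the objective. As in [9, problem (10)], we keep the feasible set $\mathcal K$ of (1) fixed. For a distribution function $G$ we write $g_G(x)=\int g(x,z)\,dG(z)$ and consider the problem:

Find
$$\varphi(G)=\min_{x\in\mathcal K}g_G(x),\qquad x(G)=\arg\min_{x\in\mathcal K}g_G(x).\tag{2}$$

The excess cost of $G$ is
$$\Delta(G)=g_F(x(G))-\varphi(F).$$
By conditioning, our upper bounds also hold if $\mathcal K$ is estimated from separate data, independent of the scenarios. In that case $\varphi(F)$ is the minimum over the estimated set.

Let $\xi_i^a$, $a=1,\dots,N_i$, be the observations of $\xi_i$, where $N_i\ge2$. Let $F^{\overline N}$ be the product of their empirical distribution functions. We set
$$N=\min_iN_i,\qquad q=\min\Big(1,\sum_i\frac1{N_i}\Big),\qquad p=\prod_i\Big(1-\frac1{N_i}\Big).$$
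Then $q/2\le1-p\le q$.

Every $I\in\Gamma=\prod_i\{1,\dots,N_i\}$ determines a scenario $\xi^I=(\xi_1^{I_1},\dots,\xi_l^{I_l})$. We say that $I,J\in\Gamma$ *overlap* if $I_i=J_i$ for some $i$. A *design* is a list $I^1,\dots,I^M\in\Gamma$, possibly with repetitions, chosen independently of the observations. Given a design, $G$ denotes the empirical distribution function of its $M$ scenarios. Listing each element of $\Gamma$ once gives $G=F^{\overline N}$.

If every scenario has distribution $F$, then
$$\mathsf E\varphi(G)\le\mathsf Eg_G(x(F))=\varphi(F).\tag{3}$$
Hence
$$\mathsf E\Delta(G)\le\mathsf ED_1+\mathsf ED_2,\tag{4}$$
where
$$D_1=g_F(x(G))-g_{F^{\overline N}}(x(G)),\qquad D_2=g_{F^{\overline N}}(x(G))-g_G(x(G)).$$

Both terms will be estimated by deleting groups of scenarios. Adding up the effects of the deleted scenarios one at a time loses too much. We use instead the cancellation among their subgradients at $x(G)$.

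## 3. STABILITY RESULTS

We work with the following assumptions.

**A.1** $\mathcal K$ is nonempty, compact and convex.

**A.2**
a) For every $z$, $g(\cdot,z)$ is Lipschitz on $\mathcal K$ with constant $L$ in the Euclidean norm.
b) For every $z$, $g(\cdot,z)-\frac\rho2\|\cdot\|^2$ is convex on $\mathcal K$, where $\rho>0$.
c) $\mathsf E_F|g(x,\xi)|<\infty$ for $x\in\mathcal K$.

**B.1**
a) The components of $\xi$ are independent, and $\xi_i^a$ has distribution $F_i$.
b) All the observations $\xi_i^a$ are mutually independent.

The first assertion applies to any dependent family of scenarios.

**Proposition 1.** Let A.1 and A.2 hold. Suppose that

1. $\zeta^1,\dots,\zeta^M$ each have distribution $F$, and $G$ is their empirical distribution function,
2. $Q$ is a nonrandom stochastic $M\times M$ matrix such that each $\zeta^j$ is independent of the family $\{\zeta^{j'}:Q_{jj'}>0\}$,
3. $\|Qv\|\le\lambda\|v\|$ whenever $\sum_jv_j=0$.

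Then
$$\mathsf E\big[g_F(x(G))-g_G(x(G))\big]\le\frac{2L^2}{\rho}\lambda.\tag{5}$$

For $M\ge2$ independent scenarios, we may take all off-diagonal entries of $Q$ equal to $1/(M-1)$. This gives $\lambda=1/(M-1)$.

For the next assertions we attach three numbers to a design. Equip $\Gamma$ with the uniform probability. For $I\in\Gamma$ define the centred function
$$V_I(J)=\mathbf 1\{I,J\text{ do not overlap}\}-p.$$
We put
$$\Lambda=\max_{\varepsilon\in\{-1,1\}^M}\Big\|\sum_j\varepsilon_jV_{I^j}\Big\|_{L^2(\Gamma)}.$$
Let $\beta$ be the proportion of those $J\in\Gamma$ which overlap more than $M/2$ members of the design. Finally, let
$$d_{\min}=\min_j\#\{j':I^{j'}\text{ overlaps }I^j\}.$$
The count includes $j'=j$, so $d_{\min}\ge1$.

**Proposition 2.** If A.1, A.2 and B.1 hold, then every nonrandom design satisfies
$$\mathsf ED_1\le\frac{L^2}{\rho}\Big(11\frac\Lambda M+4\beta\Big).\tag{6}$$

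In the opposite direction, overlap alone forces a loss in the worst case. Here and below, $c$ and $C$ are positive absolute constants.

**Proposition 3.** Let $l$, $N_1,\dots,N_l$ and integers $1\le d\le M$ be given.

1. There is a problem satisfying A.1, A.2 and B.1, with $n\le ClM\log(2lM)$, such that every design with $M$ members and $d_{\min}\ge d$ gives
$$\Delta(G)\ge\frac{L^2}{750\rho}\,\frac{\sqrt d}{M}\quad\text{with probability one}.\tag{7}$$
2. There is a problem satisfying A.1, A.2 and B.1, with $n=1$, such that every design gives $\mathsf E\Delta(G)\ge L^2/(8\rho N)$.

The three propositions are proved in the Appendix.

## 4. RANDOM DESIGNS AND STABILITY

We now estimate the above quantities for two ways of generating scenarios.

**Definition 1.** In the *independent design* of size $M\ge2$, the members $I^j$ are independent and uniform on $\Gamma$. Given the observations, the scenarios are thus an independent sample from $F^{\overline N}$.

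**Definition 2.** Let all $N_i$ equal $N$. Let $\sigma_{bi}$, $b\le r$, $i\le l$, be independent uniform permutations of $\{1,\dots,N\}$. The *design of $r$ shuffles* has the $M=rN$ members
$$I^{(b,a)}=(\sigma_{b1}(a),\dots,\sigma_{bl}(a)).$$
Each shuffle is a Latin hypercube sample [12] from the empirical marginals.

Throughout this section A.1, A.2 and B.1 are assumed. Let $Q_i$ be the $N_i\times N_i$ matrix with zero diagonal and all other entries $1/(N_i-1)$. Its eigenvalues are $1$ and $-1/(N_i-1)$. The symmetric matrix $Q^\otimes=Q_1\otimes\dots\otimes Q_l$ therefore satisfies
$$\|Q^\otimes v\|\le\frac{\|v\|}{N-1}\quad\text{whenever}\quad\sum_{I\in\Gamma}v_I=0.\tag{8}$$
Its row $I$ is the uniform distribution on the indices that do not overlap $I$.

**Lemma 1.** For both designs,
$$\mathsf E\|x(G)-x(F^{\overline N})\|^2\le\frac{2L^2}{\rho^2M}.$$

*Proof.* Fix the observations and apply Lemma A.1 of the Appendix to all scenarios $\xi^I$, $I\in\Gamma$. We obtain vectors $s_I$ with mean zero and mean square at most $L^2$ such that
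$$\|x(G)-x(F^{\overline N})\|\le\frac1{\rho M}\Big\|\sum_js_{I^j}\Big\|.$$
If $I^j$ and $I^{j'}$ are independent, then $\mathsf E\langle s_{I^j},s_{I^{j'}}\rangle=0$. If they are distinct members of one shuffle, the conditional law of one given the other is a row of $Q^\otimes$. By (8), the expectation is then at most $L^2/(N-1)$. Each member has $N-1$ such partners, so $\mathsf E\|\sum_js_{I^j}\|^2\le2ML^2$. □

**Lemma 2.** Let $q\le1/4$.

1. For the independent design, $\mathsf E\Lambda/M\le1/N+2\sqrt{q/M}$ and $\mathsf E\beta\le4/M$.
2. For $r$ shuffles, $\mathsf E\Lambda/M\le4/N+3\sqrt{q/M}$ and $\beta=0$.

*Proof.* 1. We have $\Lambda=\sup_v\sum_j|\langle v,V_{I^j}\rangle|$, where $v$ runs over the unit ball of $L^2(\Gamma)$. If $\bar v$ is the mean of $v$, then
$$\langle v,V_I\rangle=p\,\big(Q^\otimes(v-\bar v)\big)_I.$$
Thus $\mathsf E|\langle v,V_{I^j}\rangle|\le p/(N-1)\le1/N$ by (8).

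With independent random signs $\varepsilon_j$, the symmetrization and contraction inequalities [2, Chapter 11] give
$$\mathsf E\sup_v\sum_j\big(|\langle v,V_{I^j}\rangle|-\mathsf E|\langle v,V_{I^j}\rangle|\big)\le2\,\mathsf E\Big\|\sum_j\varepsilon_jV_{I^j}\Big\|.$$
Since $\|V_I\|^2=p(1-p)\le q$, the right-hand side is at most $2\sqrt{Mq}$.

The number of members overlapping a given $J$ is binomial, with mean and variance at most $M/4$. Chebyshev's inequality yields $\mathsf E\beta\le4/M$.

2. Here $q=l/N$ and $N\ge4$. An index overlaps at most $rl\le M/4$ members, so $\beta=0$. Multiplying over the coordinates gives
$$\langle V_{I^j},V_{I^{j'}}\rangle=p^2\Big(\prod_i(1+\kappa_i^{jj'})-1\Big),\qquad\kappa_i^{jj'}=\frac{N\mathbf 1\{I_i^j=I_i^{j'}\}-1}{(N-1)^2}.$$
Write the bracket as $\sum_i\kappa_i^{jj'}+\eta_{jj'}$. Since $\sum_i|\kappa_i^{jj'}|\le l/(N-1)\le1$, we have $|\eta_{jj'}|\le(\sum_i|\kappa_i^{jj'}|)^2$. In particular, $|\eta_{jj}|\le2q$.

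For $j\ne j'$, let $t$ be the number of coordinates in which the two members agree. It is either zero or binomial with parameters $l$ and $1/N$. Hence $\mathsf E(t+1)^2\le2$. Moreover, $\sum_i|\kappa_i^{jj'}|\le(t+1)/(N-1)$. It follows that
$$\mathsf E\sum_{j,j'}|\eta_{jj'}|\le\frac{4M^2}{N^2}+2Mq.\tag{9}$$

Fix signs $\varepsilon_{(b,a)}$, and let $\bar\varepsilon_b$ be their mean over shuffle $b$. Then
$$\sum_{j,j'}\kappa_i^{jj'}\varepsilon_j\varepsilon_{j'}=\frac N{(N-1)^2}\|v_i\|^2\le\frac2N\|v_i\|^2,\tag{10}$$
where $v_i\in\mathbb R^N$ has coordinates $v_i(a)=\sum_b(\varepsilon_{(b,\sigma_{bi}^{-1}(a))}-\bar\varepsilon_b)$.

Each of the $r$ independent summands of $v_i$ is a uniformly permuted centred vector $Y$, with entries in an interval of length 2. By negative association [8], a uniformly permuted vector satisfies $\mathsf E\prod_a\psi_a(Y_a)\le\prod_a\mathsf E\psi_a(Y_a)$ for nonnegative functions $\psi_a$ that are all nondecreasing or all nonincreasing. Split $\theta\in\mathbb R^N$ into its positive and negative parts. The Cauchy–Schwarz inequality and Hoeffding's bound $\mathsf Ee^{uY_a}\le e^{u^2/2}$ then give $\mathsf Ee^{\langle\theta,Y\rangle}\le e^{\|\theta\|^2}$.

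Hence $\mathsf Ee^{\langle\theta,v_i\rangle}\le e^{r\|\theta\|^2}$. Integrating over $\theta$ with independent centred normal coordinates of variance $1/(4r)$, we obtain
$$\mathsf E\exp\big(\|v_i\|^2/(8r)\big)\le2^{N/2}.$$
The vectors $v_1,\dots,v_l$ are independent, and there are $2^M$ sign vectors. By Jensen's inequality,
$$\mathsf E\max_\varepsilon\sum_i\|v_i\|^2\le8r\log2^{M+Nl/2}\le6rM+3Ml.$$
Together with (9) and (10), this gives $\mathsf E\Lambda^2\le16M^2/N^2+8Mq$. □

**Lemma 3.** The independent design satisfies $\mathsf ED_2\le4L^2/(\rho M)$. If $q\le1/4$, the design of $r$ shuffles satisfies $\mathsf ED_2\le24L^2\sqrt l/(\rho M)$.

*Proof.* Fix the observations. The first assertion is Proposition 1 for independent scenarios, with $F^{\overline N}$ in place of $F$.

For the second, draw independent uniform $a_1,\dots,a_l\in\{1,\dots,N\}$. Form a new design by exchanging the values $\sigma_{1i}(1)$ and $\sigma_{1i}(a_i)$ for each $i$, and let $G'$ correspond to it. The two designs have the same law, and each of them separately is independent of $(a_i)$.

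The first member of the new design is $J=(\sigma_{1i}(a_i))_i$. It is uniform on $\Gamma$ and independent of the old design. By symmetry, all members of a design have the same expected cost at its solution. Therefore
$$\mathsf ED_2=\mathsf E\big[g(x(G),\xi^J)-g(x(G'),\xi^J)\big]\le L\,\mathsf E\|x(G)-x(G')\|.\tag{11}$$

Give weight $p^{-1}\mathbf 1\{a\notin\{1,a_1,\dots,a_l\}\}$ to the member $(1,a)$, and weight 1 to the members of the other shuffles. The two designs agree wherever the weight is positive. They therefore have the same weighted minimizer $x^w$. The total weight is at least $M-l-1\ge M/2$.

Let $s_j$ be the vectors of Lemma A.1 for the old design, and put
$$Z=\sum_{a\ge2}\mathbf 1\{a\notin\{a_1,\dots,a_l\}\}\,s_{(1,a)}.$$
With expectation over $(a_i)$ only, the relation $\sum_js_j=0$ gives
$$\sum_jw_js_j=-s_{(1,1)}+(Z-\mathsf EZ)/p.$$
Changing one $a_i$ moves $Z$ by at most $4L$. The Efron–Stein inequality [2, Theorem 3.1] thus gives $\mathsf E\|Z-\mathsf EZ\|^2\le\frac12l(4L)^2$. Since $p\ge3/4$, we get $\mathsf E\|\sum_jw_js_j\|\le6L\sqrt l$.

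By Lemma A.1, $\mathsf E\|x(G)-x^w\|\le12L\sqrt l/(\rho M)$. The same argument applies to $G'$, and (11) completes the proof. □

**Lemma 4.** Each of the following holds with probability at least $1/2$.

1. For the independent design with $qM\ge16\log(2M)$, we have $d_{\min}\ge qM/4$.
2. For $r\ge2$ shuffles, we have $d_{\min}\ge r\min(l,N)/160$.

*Proof.* 1. The number of members overlapping $I^j$ stochastically dominates a binomial variable with parameters $M$ and $q/2$. By Chernoff's bound, it is below $qM/4$ with probability at most $e^{-qM/16}\le1/(2M)$. We sum over $j$.

2. Put $k=\min(l,N)$. Every member overlaps at least one member of each shuffle. Thus $d_{\min}\ge r$, which settles the case $k<160$.

For $k\ge160$, put $k'=\lfloor k/16\rfloor$ and $t=(r-1)k'\ge10$. Fix a member. The positions at which its first $k'$ coordinates occur in the other shuffles are $t$ independent uniform variables. Given the earlier ones, each repeats a position already seen in its shuffle with probability at most $k'/N$. The probability of at least $t/2$ repetitions is therefore at most $2^t(k'/N)^{t/2}$. Summing over the members gives
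$$rN(4k'/N)^{t/2}=4rk'(4k'/N)^{t/2-1}\le32\,t\,2^{-t}<\tfrac12.$$
Outside this event, $d_{\min}\ge t/2\ge rk/160$. □

## 5. APPLICATION TO ESTIMATES

For independent scenarios, the bound of order $L^2/(\rho N)$ is due to Shalev-Shwartz, Shamir, Srebro and Sridharan [14]. It rests on the stability method of Bousquet and Elisseeff [3]. Liu and Tong [11] develop this method for stochastic programs under weaker conditions. Zhang, Liu, Wang and Wang [16] treat samples with a dependency graph by deleting the neighbours of an observation. We borrow this device. Its usual implementation pays for each deleted scenario separately, which gives only the order $q$ for the full product.

For products of empirical marginals, Kaňková [9] proves that $N^\nu$ times the squared error of the solution tends to zero in probability for $\nu<1/2$. There $l$ is fixed, and the constraints are estimated as well. Guo, Huang, Tang and Zhang [6] and Holzman, Moran and Shlimovich [7] treat broad classes without strong convexity. Their bounds grow with $l$ and decrease essentially as $N^{-1/2}$.

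An average over part of the product is an incomplete $U$-statistic. Clémençon, Colin and Bellet [4] show, under entropy conditions, that a number of terms of order $N$ preserves the rate $N^{-1/2}$. Theorems 2 and 3 show that so few terms do not preserve the rate $1/N$ uniformly in the dimensions.

We begin with the full product, where dependence within each sample can be allowed. As in [9], a sequence is called $m$-dependent if its $a$-th term is a fixed function of the terms $a-m+1,\dots,a$ of an independent sequence. Independent samples correspond to $m=1$.

**Theorem 1.** Suppose that

1. A.1, A.2 and B.1a hold,
2. the $l$ samples are independent of one another, each is $m$-dependent, and $N\ge4m-2$.

Then
$$\mathsf E\Delta(F^{\overline N})+\big(\varphi(F)-\mathsf E\varphi(F^{\overline N})\big)\le\frac{2L^2}{\rho}\,\frac{2m-1}{N-2m+1},\tag{12}$$
and both terms on the left are nonnegative.

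*Proof.* Let row $a$ of $Q_i$ now be uniform on the indices at cyclic distance at least $m$ from $a$. This matrix is symmetric and omits $2m-1$ indices in each row. On vectors with zero sum, its norm is therefore at most $(2m-1)/(N_i-2m+1)\le1$.

The tensor product of the $Q_i$ satisfies assumptions 2 and 3 of Proposition 1 for the scenarios $\xi^I$, $I\in\Gamma$, with $\lambda=(2m-1)/(N-2m+1)$. This proves (12). Nonnegativity follows from (3) and the definition of $\Delta$. □

For a design, with $l$ and the $N_i$ given, we define
$$\mathcal R=\sup\frac{\rho}{L^2}\,\mathsf E\Delta(G).$$
The supremum runs over all $n$ and all problems satisfying A.1, A.2 and B.1. Theorem 1 and Propositions 1 and 3 show that
$$\frac1{8N}\le\mathcal R\le\frac2{N-1}\tag{13}$$
for the full product. The same holds for one shuffle, whose scenarios are independent.

**Theorem 2.** Let $l\ge1$, $N_1=\dots=N_l=N\ge2$ and $r\ge2$. The design of $r$ shuffles satisfies
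$$\frac cN\Big(1+\sqrt{\frac{\min(l,N)}r}\Big)\le\mathcal R\le\frac{57}N\Big(1+\sqrt{\frac{\min(l,N)}r}\Big).\tag{14}$$

*Proof.* Here $\sqrt{q/M}=N^{-1}\sqrt{\min(l,N)/r}$. If $q\le1/4$, then (4), Proposition 2 and Lemmas 2 and 3 give
$$\mathcal R\le\frac{44}N+33\sqrt{\frac qM}+\frac{24\sqrt l}M\le\frac{44}N+57\sqrt{\frac qM}.$$
If $q>1/4$, we use $\Delta(G)\le\Delta(F^{\overline N})+L\|x(G)-x(F^{\overline N})\|$. Theorem 1 and Lemma 1 then give
$$\mathcal R\le\frac2{N-1}+\sqrt{\frac2M}\le\frac4N+3\sqrt{\frac qM}.\tag{15}$$

For the lower bound, take $d=\lceil r\min(l,N)/160\rceil$ in the first part of Proposition 3 and apply Lemma 4. This yields $\mathcal R\ge c\sqrt{q/M}$. The second part of Proposition 3 yields $\mathcal R\ge1/(8N)$. □

**Theorem 3.** Let $l\ge1$ and $N_1,\dots,N_l,M\ge2$, and put
$$\delta=\frac1N+\frac1M+\sqrt{\frac qM}.$$
The independent design of size $M$ satisfies
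$$\frac{c\,\delta}{\sqrt{\log(2M)}}\le\mathcal R\le22\,\delta.\tag{16}$$
If, moreover, $qM\ge16\log(2M)$ or $qM\le1$, then $\mathcal R\ge c\,\delta$.

*Proof.* For $q\le1/4$, relation (4), Proposition 2 and Lemmas 2 and 3 give
$$\mathcal R\le\frac{11}N+22\sqrt{\frac qM}+\frac{20}M.$$
For $q>1/4$, the estimate (15) applies again.

Proposition 3 with $d=1$ gives $\mathcal R\ge c(1/N+1/M)$. If $qM\ge16\log(2M)$, the choice $d=\lceil qM/4\rceil$ and Lemma 4 also give $\mathcal R\ge c\sqrt{q/M}$. Otherwise $\sqrt{q/M}\le4\sqrt{\log(2M)}/M$. If $qM\le1$, then $\sqrt{q/M}\le1/M$. □

Estimating the marginals has worst-case order $1/N$, and sampling from a known distribution has worst-case order $1/M$. Theorem 3 shows that doing both can cost much more than the sum of these orders.

The loss does not appear in the distance between solutions. Since $\frac\rho2\|x(F^{\overline N})-x(F)\|^2\le\Delta(F^{\overline N})$, Theorem 1 and Lemma 1 give, for both designs,
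$$\mathsf E\|x(G)-x(F)\|^2\le\frac{L^2}{\rho^2}\Big(\frac8{N-1}+\frac4M\Big).$$

The loss can also be avoided. If each shuffle is solved separately and the $r$ solutions are averaged, then convexity and (13) bound the expected excess cost by $2L^2/(\rho(N-1))$ for every $r$.

## 6. CONCLUSION

For Lipschitz, strongly convex objectives, the product of the empirical marginals attains excess cost of order $1/N$, whatever the number of components. Among designs of two or more shuffles, the same worst-case order is attained exactly when the number of scenarios is at least of order $N\min(l,N)$.

The lower bounds concern finite samples. The examples for (7) are nonsmooth, depend on the size of the design, and have decision dimension of order at most $lM\log(2lM)$. The upper bounds do not cover constraints estimated from the same observations as the objective. For the independent design, the exact order in the range $1<qM<16\log(2M)$ remains open.

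## APPENDIX

All upper bounds rest on the following deterministic fact.

**Lemma A.1.** Let A.1, A.2a and A.2b hold, and let $\hat x$ minimize $\sum_{j=1}^Mg(\cdot,z^j)$ on $\mathcal K$. There are vectors $s_j$ with
$$\sum_js_j=0,\qquad\|s_j\|\le2L,\qquad\sum_j\|s_j\|^2\le ML^2$$
and with the following property. For all weights $w_j\ge0$ with sum $W>0$, the minimizer $x^w$ of $\sum_jw_jg(\cdot,z^j)$ on $\mathcal K$ satisfies
$$\|x^w-\hat x\|\le\frac1{\rho W}\Big\|\sum_jw_js_j\Big\|.\tag{17}$$
Furthermore, $\|x-\hat x\|\le2L/\rho$ for all $x\in\mathcal K$.

*Proof.* The formula $\min_{x'\in\mathcal K}\{g(x',z^j)+L\|x-x'\|\}$ extends $g(\cdot,z^j)$ from $\mathcal K$ to a convex $L$-Lipschitz function on $\mathbb R^n$. By the sum rule, these extensions have subgradients $t_j$ at $\hat x$ whose mean $\bar t$ satisfies $\langle\bar t,x-\hat x\rangle\ge0$ on $\mathcal K$. Since $\|t_j\|\le L$, the vectors $s_j=t_j-\bar t$ satisfy the three displayed relations.

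On $\mathcal K$ we have $g(x,z^j)\ge g(\hat x,z^j)+\langle s_j,x-\hat x\rangle$. Strong convexity along the segment from $\hat x$ to $x$ improves this to
$$g(x,z^j)\ge g(\hat x,z^j)+\langle s_j,x-\hat x\rangle+\tfrac\rho2\|x-\hat x\|^2.\tag{18}$$
Optimality of $x^w$ gives
$$\sum_jw_jg(\hat x,z^j)\ge\sum_jw_jg(x^w,z^j)+\tfrac{\rho W}2\|x^w-\hat x\|^2.$$
Adding the weighted sum of (18) at $x=x^w$ proves (17). Averaging (18) over $j$ gives $\frac\rho2\|x-\hat x\|^2\le L\|x-\hat x\|$, which is the last assertion. □

**Proof of Proposition 1.** Put $\hat x=x(G)$, and let $x^j$ be the minimizer with weights given by row $j$ of $Q$. It is independent of $\zeta^j$, so $\mathsf Eg_F(x^j)=\mathsf Eg(x^j,\zeta^j)$. Hence
$$\mathsf E[g_F(\hat x)-g(\hat x,\zeta^j)]\le2L\,\mathsf E\|\hat x-x^j\|.\tag{19}$$
Apply assumption 3 to each coordinate of the vectors $s_j$ of Lemma A.1. For every realization,
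$$\frac1M\sum_j\|\hat x-x^j\|\le\frac1\rho\Big(\frac1M\sum_j\Big\|\sum_{j'}Q_{jj'}s_{j'}\Big\|^2\Big)^{1/2}\le\frac{\lambda L}\rho.$$
Averaging (19) over $j$ completes the proof. □

We next recall the positive semidefinite case of Grothendieck's inequality.

**Lemma A.2.** ([13]; see also [1].) If $(a_{jj'})$ is a real positive semidefinite matrix and $u_j$ are Euclidean vectors of norm at most 1, then
$$\sum_{j,j'}a_{jj'}\langle u_j,u_{j'}\rangle\le\frac\pi2\max_{\varepsilon_j=\pm1}\sum_{j,j'}a_{jj'}\varepsilon_j\varepsilon_{j'}.$$

**Proof of Proposition 2.** If $J\in\Gamma$ overlaps at most $M/2$ members, let $x^J$ be the minimizer after these members are deleted. Otherwise let $x^J$ be a fixed point of $\mathcal K$. In both cases $x^J$ is independent of $\xi^J$. Write $\mathsf E_J$ for the average over $\Gamma$. As in (19),
$$\mathsf ED_1\le2L\,\mathsf E\,\mathsf E_J\|x(G)-x^J\|.$$
Since $\sum_js_j=0$, the sum of the undeleted $s_j$ equals $\sum_jV_{I^j}(J)s_j$. Lemma A.1 therefore gives
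$$\mathsf E_J\|x(G)-x^J\|\le\frac2{\rho M}\,\mathsf E_J\Big\|\sum_jV_{I^j}(J)s_j\Big\|+\frac{2L}\rho\beta.$$
Lemma A.2, applied to the Gram matrix of the $V_{I^j}$, yields
$$\mathsf E_J\Big\|\sum_jV_{I^j}(J)s_j\Big\|^2\le\frac\pi2(2L)^2\Lambda^2.$$
As $8\sqrt{\pi/2}<11$, relation (6) follows. □

The last proof uses a solution that records the sample, an idea familiar from lower bounds for independent scenarios [14]. Here the record is a tensor power. It is stable under the change of one scenario, yet it detects the change of $d$ scenarios. The standard interpolation by a maximum of quadratics (see [15]) makes this record the exact minimizer. The dimension is reduced by the Johnson–Lindenstrauss lemma.

**Lemma A.3.** ([5].) For any set of $h\ge2$ vectors in a Euclidean space, there is a linear map $A$ into $\mathbb R^{n_0}$, $n_0\le C\log h$, such that $0.95\|v\|^2\le\|Av\|^2\le1.05\|v\|^2$ for every $v$ in the set.

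**Proof of Proposition 3.** 1. Let $F$ be uniform on $\mathcal Z=\{1,\dots,8lM\}^l$. Put
$$D=\lceil M/d\rceil,\qquad\gamma=(2DM)^{-1/2}\ge\frac{\sqrt d}{2M}.$$

*The records.* Let $e_z$, $z\in\mathcal Z$, be the standard basis of $\mathbb R^{\mathcal Z}$, and let $\bar e$ be its mean. For a list $S=(z^1,\dots,z^M)\in\mathcal Z^M$, put $\mu_S=\frac1M\sum_je_{z^j}$. Let $u_S$ be the coordinatewise square root of $\mu_S$, and let $U_S=u_S^{\otimes D}$. Both $u_S$ and $U_S$ are unit vectors, and $1/M\le\|\mu_S\|^2\le1$.

The coordinates of $\mu_S$ are multiples of $1/M$. Hence, for all lists $S,T$,
$$\begin{aligned}\|U_S-U_T\|^2&=2(1-\langle u_S,u_T\rangle^D)\le D\|u_S-u_T\|^2\\&\le D\|\mu_S-\mu_T\|_1\le DM\|\mu_S-\mu_T\|^2.\end{aligned}\tag{20}$$

In the direct sum of the two spaces, apply Lemma A.3 to all the vectors
$$e_z,\quad\bar e,\quad\mu_S,\quad\mu_S-\mu_T,\quad U_S,\quad U_S-U_T.$$
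There are at most $6(8lM)^{2lM}$ of them, so $n=2n_0\le ClM\log(2lM)$. Define
$$y_S=A\mu_S,\qquad w_S=\gamma AU_S,\qquad x_S=(y_S,w_S)\in\mathbb R^n.$$
By (20), the choice of $\gamma$ and the bound $\|\bar e\|^2\le1/(8M)$, we have
$$\|w_S-w_T\|\le\|y_S-y_T\|,\qquad\|w_S\|\le\|y_S\|,\qquad2\|A\bar e\|\le\|y_S\|.\tag{21}$$
Also $\|x_S\|\le4/3$.

*The problem.* We say that a list $T$ *avoids* $z$ if no member of $T$ agrees with $z$ in any coordinate. For $x=(y,w)$ and $z\in\mathcal Z$, set
$$R(x)=\max_T\Big\{2\langle y_T,y\rangle-\|y_T\|^2+\tfrac12\|x-x_T\|^2\Big\},$$
$$H(w,z)=\max\Big\{0,\ \max_{T\text{ avoids }z}\langle AU_T,w\rangle-\tfrac34\gamma\Big\},$$
$$g(x,z)=R(x)-2\langle Ae_z,y\rangle+H(w,z).$$
Let $X$ be the ball of radius $4/3$ about the origin, and let $f_i\equiv0$. Then $\mathcal K=X$.

The function $g(\cdot,z)$ is $\frac12\|x\|^2$ plus a convex piecewise linear function, so we may take $\rho=1$. Its subgradients on $X$ have norm at most $8/3+5\sqrt{1.05}<8$, so we may take $L=8$. We extend $g$ to all $z\in\mathbb R^l$ by projecting onto $[1,8lM]^l$ and interpolating multilinearly. This preserves both constants and makes $g$ continuous.

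*The solution for the design.* At $x=x_S$, the term $T$ in the definition of $R$ equals
$$\|y_S\|^2-\|y_S-y_T\|^2+\tfrac12\|x_S-x_T\|^2.$$
By (21), this is at most $\|y_S\|^2$, with equality for $T=S$. Thus $R(x_S)=\|y_S\|^2$.

Let $S$ be the realized list of scenarios of a design with $d_{\min}\ge d$, and let $z$ be one of its members. At least $d$ members of $S$ agree with $z$ in some coordinate. If $T$ avoids $z$, these members lie outside the support of $u_T$. The Cauchy–Schwarz inequality gives
$$\langle U_S,U_T\rangle\le(1-d/M)^{D/2}\le e^{-1/2}.$$
Since $\|U_S-U_T\|^2\le2$, polarization and Lemma A.3 give
$$\langle AU_S,AU_T\rangle\le e^{-1/2}+0.1<\tfrac34.$$
Hence $H(w_S,z)=0$ for every member $z$ of $S$.

For every $x$, the term $T=S$ in $R$ and the inequality $H\ge0$ give
$$g_G(x)\ge-\|y_S\|^2+\tfrac12\|x-x_S\|^2.$$
Equality holds at $x_S$. Therefore $x(G)=x_S$.

*Its true cost.* By (21),
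$$\varphi(F)\le g_F(0)=\tfrac12\max_T\big(\|w_T\|^2-\|y_T\|^2\big)\le0.$$
Again by (21),
$$g_F(x_S)=\|y_S\|^2-2\langle A\bar e,y_S\rangle+\int H(w_S,z)\,dF(z)\ge\int H(w_S,z)\,dF(z).$$
The points $z$ avoided by $S$ have probability at least $1-lM/(8lM)=7/8$. For them, the choice $T=S$ gives $H(w_S,z)\ge(0.95-0.75)\gamma$. Consequently
$$\Delta(G)\ge\frac{7\gamma}{40}\ge\frac{7\sqrt d}{80M}.$$
Since $L^2/\rho=64$, this proves (7).

2. Let the components be independent random signs, and choose $i$ with $N_i=N$. Take $X=[-1,1]$, let all constraint functions equal $-1$, and put
$$g(x,z)=\tfrac12x^2-x\max(-1,\min(1,z_i)).$$
Then $L=2$, $\rho=1$ and $\Delta(G)=\frac12x(G)^2$. For any design, $x(G)=\sum_{a=1}^Nw_a\xi_i^a$, where the weights sum to 1 and are independent of the observations. Hence
$$\mathsf E\Delta(G)=\tfrac12\,\mathsf E\sum_aw_a^2\ge\frac1{2N}=\frac{L^2}{8\rho N}.\qquad\square$$
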